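# On obviously strategyproof mechanisms for multi-parameter agents with two types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Obviously strategyproof (OSP) mechanisms can schedule identical jobs optimally on related machines when each machine has two possible speeds. We ask whether this is due to the structure of related machines or only to the number two.

We give a deterministic OSP mechanism that approximates the makespan on *unrelated* machines within a factor of 20 (40 in polynomial time) whenever each machine has two possible types. The types are arbitrary, publicly known vectors of positive processing times. No ratio below 2 can be guaranteed on such domains. We also show that the minimum-cost set of a set system has an OSP implementation on all two-type domains, with agents owning any number of elements, if and only if the minimal feasible sets are the bases of a matroid.

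## 1 Introduction

A strategyproof mechanism is of little use if its participants cannot see that honesty pays. Li (2017) formalized this concern through *obvious* strategyproofness: whenever an agent moves, the worst result of a truthful move must be at least as good as the best result of any other move.

For scheduling, the cost of this requirement depends heavily on the number of types. Ferraioli, Meier, Penna and Ventre (2018) considered identical jobs on $n$ related machines. They proved that the optimum has an OSP implementation when each machine has two possible speeds, while three speeds force a ratio of $\sqrt n$. Their optimal mechanism uses a property of the greedy schedule: slowing down one machine never decreases the load of another. With multi-parameter agents, whom they leave as an open direction, an agent need not even have a "fast" and a "slow" type. This suggests the following question:

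> *Are two types easy when they are two arbitrary cost vectors?*

**An illustrative example (padding).** A machine has costs $a=(1,20)$ or $\bar a=(1000,10)$ for two jobs $x,z$. Call the *excess* of a bundle its cost under the declared type minus its cost under the other type. OSP requires that the excess of any bundle she may get after declaring $a$, plus that of any bundle she may get after declaring $\bar a$, is at most zero.

Suppose that, depending on what other machines say later, we may need her for $x$ after she declares $\bar a$, and for $z$ after she declares $a$. In the second case her excess is at least $-989$. In the first case $\{x\}$ has excess $999$, which is too large, so we must *pad* her bundle with $z$. Yet we cannot give her $z$ as soon as she declares $\bar a$, since the optimal makespan may turn out to be $1$. The job must be held for her conditionally, while other machines may need it, at other scales, for the same purpose.

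### 1.1 Our contribution

We show that all these conditional demands can be met at a constant loss.

> **Main Theorem on Scheduling (informal).** *For unrelated machines with at most two types each, the best approximation guarantee of deterministic OSP mechanisms is between 2 and 20. A ratio of 40 is attainable in polynomial time.*

The upper bounds do not depend on the number of machines, the number of jobs or the processing times. Payments are explicit and non-negative, and truthful machines never lose money. The mechanism runs a descending clock on the *makespan*, and sets padding aside at every scale below the clock. To our knowledge, no constant ratio was known for general two-type domains even for deterministic mechanisms that are only required to be strategyproof.

The lower bound holds on domains where a strategyproof mechanism is almost optimal, so it is caused by obviousness. For related machines with two speeds each and arbitrary job sizes, we give a simple OSP 2-approximation. A short example shows that the hypothesis of the main theorem cannot be relaxed, even by giving one machine a third type.

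For the total cost, we determine when nothing has to be lost.

> **Main Theorem on Set Systems (informal).** *A set system has an optimal OSP mechanism for every division of its elements among agents, and every two-type domain of positive costs, if and only if its minimal feasible sets are the bases of a matroid.*

### 1.2 Related work

The closest work is that of Ferraioli et al. (2018). We use their two-cycle inequality and their method of proving impossibility at the first query. For related machines, Ferraioli and Ventre (2023) later proved lower bounds of $n/2+1$ for four speeds and $n$ for five. For set systems, Ferraioli et al. (2018) give a criterion for optimal OSP implementation on a given small domain, and Ferraioli, Penna and Ventre (2021) characterize OSP through two-way greedy algorithms. In both papers each agent owns one element.

For multi-parameter agents, Bade and Gonczarowski (2017) and Ron (2024) prove impossibility results for additive bidders under standard restrictions on payments. Ron also gives an optimal OSP auction when all item values lie in a common set $\{0,x_l,x_h\}$. Ron and Schoepflin (2025) obtain constant welfare approximations by randomization. None of these results concerns the makespan.

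Strategyproof scheduling of unrelated machines was introduced by Nisan and Ronen (2001). On the unrestricted domain the best deterministic ratio is $n$ (Christodoulou, Koutsoupias and Kovács, 2023). Lavi and Swamy (2009) obtain a deterministic ratio of 2 when all processing times lie in a common set $\{L,H\}$. Their domains and ours are incomparable, since they restrict the values and we restrict the number of vectors. Machines with one private bit were studied by Auletta, Christodoulou and Penna (2015), in a special case of the low/high setting and with randomized mechanisms.

Finally, we borrow the idea of irrevocably *clinching* items during an auction from Ausubel (2004).

## 2 Preliminaries

There are $n$ agents and a finite nonempty set $E$ of items. Agent $i$ can be given items from a set $E_i\subseteq E$. Her private *type* $t$ is a vector of positive costs on $E_i$, taken from a public *domain* $D_i$, and a bundle $X$ costs her $t(X)=\sum_{j\in X}t(j)$. When the agents act according to a profile $\mathbf b$, a mechanism gives agent $i$ a bundle $f_i(\mathbf b)$ and pays her $p_i(\mathbf b)$. Her utility is her payment minus her cost. All mechanisms are deterministic.

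**Obvious strategyproofness.** A mechanism is run through an *implementation tree*. Each internal node splits the types still possible for one agent into at least two parts, and asks her to choose one. The leaves carry bundles and payments. Two profiles *diverge* at a node if both reach it and they continue to different children. The mechanism is *OSP* if, whenever $\mathbf b$ and $\mathbf b'$ diverge at a node of agent $i$,
$$p_i(\mathbf b)-b_i(f_i(\mathbf b))\ \ge\ p_i(\mathbf b')-b_i(f_i(\mathbf b')).$$
Exchanging the two profiles and adding gives the *two-cycle inequality*
$$(b_i-b_i')(f_i(\mathbf b))+(b_i'-b_i)(f_i(\mathbf b'))\le 0. \tag{1}$$

**Two-type domains.** A domain is *two-type* if $|D_i|\le 2$ for all $i$. An agent with one type is treated as having two identical types, and the mechanism answers for her.

For $t\in D_i$, let $\bar t$ be the other type, and set
$$\ell_i(j)=\min\{t(j),\bar t(j)\},\qquad d_i(j)=|t(j)-\bar t(j)|.$$
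Item $j$ is *cheap for $t$* if $t(j)<\bar t(j)$. Items with $d_i(j)=0$ are declared cheap for one fixed type of the two. We write $X^t$ for the items of $X$ that are cheap for $t$, so that $X^t$ and $X^{\bar t}$ partition $X$.

The *loss* and the *excess* of $X$ under $t$ are
$$\lambda_t(X)=d_i(X^{\bar t}),\qquad \mathrm{ex}_t(X)=t(X)-\bar t(X)=d_i(X^{\bar t})-d_i(X^t).$$
They satisfy
$$\mathrm{ex}_t(X)\le\lambda_t(X)\le t(X)=\ell_i(X)+\lambda_t(X). \tag{2}$$
Removing items never increases the loss, but it may increase the excess.

**Machine scheduling.** The agents are machines, the items are jobs, and $E_i=E$. A schedule assigns every job to exactly one machine. Its *makespan* is the largest cost of a bundle, and $\mathrm{OPT}(\mathbf b)$ is the minimum makespan. A mechanism is $\alpha$-approximate if its makespan is at most $\alpha\,\mathrm{OPT}(\mathbf b)$ for every $\mathbf b$.

**Set systems.** The sets $E_i$ partition $E$, and a nonempty family $\mathcal F\subseteq 2^E$ is given. The mechanism selects $P\in\mathcal F$, and the bundle of agent $i$ is $P\cap E_i$. The mechanism is *optimal* if $P$ always has minimum total cost.

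## 3 Secured queries

Our mechanisms ask each agent for her type at most once. Every such query comes with a commitment about her final bundle.

**Definition 1 (secured query).** A *secured query* to agent $i$ consists of a set $C\subseteq E_i$, called the *collateral*, and two *allowances* $\beta^t,\beta^{\bar t}$ such that
$$\beta^t+\beta^{\bar t}\le d_i(C).$$
If she answers $t$, she *clinches* $K_i=C^t$, and her allowance is $\beta_i=\beta^t$. A bundle $X$ *honors* the query if $K_i\subseteq X$ and $\mathrm{ex}_t(X\setminus K_i)\le\beta_i$.

An item is *open* as long as nobody has clinched it. For an unasked agent we set $K_i=\emptyset$.

**Lemma 2.** *Suppose that, in every execution of an algorithm, each agent is asked at most once, by a secured query that her final bundle honors. Then there are non-negative payments that make the algorithm an OSP mechanism and give truthful agents non-negative utility.*

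*Proof.* Fix a query, and let $y^t=\beta^t-d_i(C^t)$ for both types $t$. Then $y^t+y^{\bar t}\le0$, and every final bundle $X$ that follows the answer $t$ has $\mathrm{ex}_t(X)\le y^t$. After this answer, pay
$$t(X)+\max\{0,y^{\bar t}\}.$$
An agent of type $t$ who answers truthfully has utility exactly $\max\{0,y^{\bar t}\}$. If she lies and receives $X'$, her utility is
$$\mathrm{ex}_{\bar t}(X')+\max\{0,y^t\}\le\max\{y^{\bar t},\,y^{\bar t}+y^t\}\le\max\{y^{\bar t},0\}.$$
An agent who is never asked makes no move. We pay her the larger of the two costs of her bundle. ∎

### 3.1 Warm-up I: related machines with arbitrary job sizes

**Proposition 3.** *Let the jobs have public sizes $w$, and let $D_i=\{L_iw,H_iw\}$ with $L_i\le H_i$. There is a 2-approximate OSP mechanism.*

*Proof.* All jobs are cheap for $L_iw$. Number the machines by non-increasing $H_i/L_i$, and ask them in this order. Let
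$$T_i=\mathrm{OPT}(b_1,\dots,b_{i-1},L_iw,\dots,L_nw).$$
The collateral $C_i$ is a set of open jobs of maximum size subject to $L_iw(C_i)\le T_i$. The allowance is $0$ for the answer $L_i$ and $d_i(C_i)$ for the answer $H_i$. At the end, compute an optimal schedule for $\mathbf b$. Machine $i$ receives $K_i$ and the set $Z_i$ of open jobs that this schedule gives her.

Her cost is at most $T_i+\mathrm{OPT}(\mathbf b)\le2\,\mathrm{OPT}(\mathbf b)$. If she answered $L_i$, the excess of $Z_i$ is at most $0$. If she answered $H_i$, the numbering gives
$$H_iw(Z_i)\le\mathrm{OPT}(\mathbf b)\le (H_i/L_i)\,T_i.$$
So $Z_i$ was a candidate for $C_i$, and its excess is $d_i(Z_i)\le d_i(C_i)$. Lemma 2 applies. ∎

### 3.2 Warm-up II: on unrelated machines a factor of 2 is unavoidable

**Proposition 4.** *For every $0<\delta<1/14$ there is a two-type scheduling domain on which some strategyproof mechanism is $(1+\delta)$-approximate, but no OSP mechanism has ratio below $2/(1+\delta)$.*

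*Proof.* Place 16 machines in a $4\times4$ grid. There are 14 jobs: one for each row, one for each column, three red and three blue. Each machine is red or blue, with the following costs.

| type | her row's job | her column's job | red jobs | blue jobs | other jobs |
|---|---|---|---|---|---|
| red | $1+\delta$ | $1$ | $1$ | $2$ | $2$ |
| blue | $1$ | $1+\delta$ | $2$ | $1$ | $2$ |

Fix a machine $i$. By symmetry, assume $i=(1,1)$. Let the other three machines of her row be blue, and let all remaining machines, including $i$, be red. The following schedule has makespan $1+\delta$:

- the blue machines take the blue jobs;
- machines $(1,1),(2,1),(3,2),(4,3)$ take the row jobs;
- machines $(3,1),(4,2),(2,3),(2,4)$ take the column jobs;
- three of the five other machines take the red jobs.

A mechanism with ratio below $2/(1+\delta)$ thus has makespan below 2 on this profile. It must give one blue job, and nothing else, to each blue machine. Hence $i$ gets exactly her row's job, with excess $\delta$.

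Exchanging rows with columns and red with blue, we find a profile in which $i$ is blue and gets exactly her column's job, again with excess $\delta$. By (1), $i$ cannot be asked at the root. This holds for every $i$. But the two outcomes differ, so the root is not a leaf, a contradiction.

For the strategyproof mechanism, minimize the total cost over schedules with at most one job per machine, and use VCG payments. Suppose some such schedule avoids the cost 2. Its total cost is at most $14(1+\delta)<15$, so the minimizer also avoids the cost 2, and its makespan is at most $1+\delta$. If there is no such schedule, then $\mathrm{OPT}\ge2$, and the makespan of the mechanism is 2. ∎

## 4 Scheduling unrelated machines

Fix a deterministic $\alpha$-approximation algorithm $\mathcal A$ for the makespan on unrelated machines. It needs no incentive property.

**Theorem 5.** *For every two-type domain of unrelated machines there is a $20\alpha$-approximate OSP mechanism. Its payments are non-negative, and truthful machines have non-negative utility. For rational costs, it runs in polynomial time if $\mathcal A$ does.*

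An exact algorithm gives ratio 20. The polynomial-time 2-approximation of Lenstra, Shmoys and Tardos (1990) gives ratio 40. In the proof we rescale the costs so that all are at least 1.

### 4.1 Key concepts

The mechanism maintains a *clock* $\tau$ and a *plan* $F=(F_1,\dots,F_n)$, which is a partition of the open jobs. A job is deleted from the plan as soon as it is clinched. In the *optimistic instance*, every asked machine has the type she declared, and every unasked machine $i$ has costs $\ell_i$.

If $\mathcal A$ needs more than time $\tau$ on the optimistic instance, the plan will be good enough to return. Otherwise we build a new plan and lower the clock. Before this test, we ask a *batch* $\mathcal B$ of machines whose planned cost depends heavily on their type. Each $i\in\mathcal B$ has a designated type $a_i$, which plays the role of $a$ in the introductory example. Her padding consists of jobs that are cheap for $\bar a_i$.

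**Definition 6 (pick).** Let $i\in\mathcal B$ and $s>0$. Job $j$ is *eligible* if it is cheap for $\bar a_i$ and $a_i(j)\le s$. Sort the eligible jobs by non-increasing density $d_i(j)/a_i(j)$, breaking ties by index. For a set $S$ of jobs, $\mathrm{Pick}_{i,s}(S)$ consists of the eligible $j\in S$ whose eligible predecessors in $S$ have total $a_i$-cost less than $s$.

**Definition 7 (reservation).** The *levels* of a batch formed at clock $\tau$ are those numbers among $\tau,\tau/2,\tau/4,\dots$ that are at least 1. Go through the levels in increasing order, and within each level go through $\mathcal B$ by increasing index. At level $s$, machine $i$ *reserves*
$$R_{i,s}=\mathrm{Pick}_{i,s}(\text{open jobs not reserved so far in this pass}).$$
These jobs are said to *have level $s$* in this batch. Put $R_i=\bigcup_sR_{i,s}$ and $R=\bigcup_{i\in\mathcal B}R_i$.

**Lemma 8.**

1. *The set $\mathrm{Pick}_{i,s}(S)$ costs less than $2s$ under either type of $i$.*
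2. *If $Z\subseteq S$ and $a_i(Z)\le s$, then $\lambda_{a_i}(Z)\le d_i(\mathrm{Pick}_{i,s}(S))$.*
3. *Suppose some jobs are clinched, and the reservation is recomputed with the same batch, designated types and levels. Then every job of the old set $R$ that is still open belongs to the new one.*

*Proof.* (1) Under $a_i$, the last picked job costs at most $s$, and the others together cost less than $s$. Under $\bar a_i$ they cost no more.

(2) Let $P=\mathrm{Pick}_{i,s}(S)$ and $Z'=Z^{\bar a_i}$. All jobs of $Z'$ are eligible, so we are done if $P$ contains every eligible job of $S$. Otherwise $a_i(P)\ge s\ge a_i(Z')$, and hence $a_i(P\setminus Z')\ge a_i(Z'\setminus P)$. Every job of $P\setminus Z'$ is at least as dense as every job of $Z'\setminus P$. Thus $d_i(P)\ge d_i(Z')=\lambda_{a_i}(Z)$.

(3) If $S'\subseteq S$, every predecessor of a job in $S'$ is also a predecessor in $S$. Therefore
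$$S'\setminus\mathrm{Pick}_{i,s}(S')\subseteq S\setminus\mathrm{Pick}_{i,s}(S).$$
By induction along the pass, every open job left unreserved by the new reservation was left unreserved by the old one. ∎

### 4.2 The mechanism

Start with the plan returned by $\mathcal A$ on the optimistic instance, and with $\tau=\max\{1,\max_i d_i(E)\}$. Then repeat the following *phase*. When a machine $i$ of a batch is clear from the context, we write $a$ for $a_i$.

> **Step 1.** Let $\mathcal B$ be the set of unasked machines $i$ that have a type $a_i$ with $d_i(F_i^{a_i})>11\tau$. Fix such a type for each of them, and compute the reservation.
>
> **Step 2.** While some unasked $i\in\mathcal B$ has $d_i(F_i^a\cap R)\ge4\tau$, ask her with collateral $F_i$ and allowances
> $$\beta^a=d_i(F_i^{\bar a})+4\tau,\qquad \beta^{\bar a}=d_i(F_i^a)-4\tau,$$
> and recompute the reservation for the whole of $\mathcal B$. When the loop ends, the reservation of this batch is *frozen*.
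>
> **Step 3.** Consider the unasked $i\in\mathcal B$ by increasing index.
> - For each level $s$, let $N_{i,s}$ be the jobs of $\bigcup_{k<i}R_{k,s}$ that are not in the padding of an earlier holder of this batch.
> - Let $Q_i$ maximize $d_i$ among the sets $\mathrm{Pick}_{i,s}(N_{i,s})$, with $Q_i=\emptyset$ if there are no levels. The *padding* of $i$ is $P_i=R_i\cup Q_i$.
> - Ask $i$ with collateral $G_i=F_i\setminus R$ and allowances
> $$\beta^a=d_i(G_i^{\bar a})+d_i(P_i),\qquad\beta^{\bar a}=d_i(G_i^a)-d_i(P_i).$$
> - If she answers $\bar a$, she becomes a *holder*.
>
> **Step 4.** In the plan, move each job of $R$ to the holder of this batch whose padding contains it. If there is none, move it to the machine that reserved it.
>
> **Step 5.** Run $\mathcal A$ on the optimistic instance, with all the jobs, to get a schedule $X$. If its optimistic makespan exceeds $\tau$, **stop** and give each machine $i$ the bundle $K_i\cup F_i$. Otherwise let $Y$ be the *repair* of $X$, defined below.
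>
> **Step 6.** If some unasked machine $i$ has a type $a$ with $d_i(Y_i^a)>12\tau$, ask her with collateral $Y_i^a\cup F_i^{\bar a}$ and allowances
> $$\beta^a=d_i(F_i^{\bar a})+\tau,\qquad\beta^{\bar a}=11\tau,$$
> and return to Step 5.
>
> **Step 7.** Set $F\leftarrow Y$ and $\tau\leftarrow\frac{12}{13}\tau$.

All free choices are resolved by index.

**Definition 9 (repair).** Consider any batch formed so far, with its frozen reservation. Let $\sigma$ be its smallest level that is at least the current clock $\tau$. Every machine $i$ of this batch *claims* the jobs of $R_i$ of level less than $\sigma$. If she is a holder, she also claims the jobs of $P_i$ of level at most $\sigma$.

The *repair* of $X$ is obtained by deleting the clinched jobs and moving each open claimed job to a machine that claims it.

A repair is computed only when $\tau\ge1$, since every makespan is at least 1. The clock at which the batch was formed is then one of its levels. So $\sigma$ exists and
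$$\tau\le\sigma<2\tau. \tag{3}$$

By inspection, the queries in Steps 2, 3 and 6 are all secured, and their collateral consists of open jobs. In Steps 2 and 3 a machine clinches only jobs of her own planned bundle, so these queries do not change any other bundle. Queries in Step 3 leave all jobs of $R$ open.

Step 4 is well defined because the paddings of the holders in a batch are disjoint. Indeed, for holders $k<i$, the padding $P_k$ contains only jobs reserved by machines of index at most $k$. It therefore misses $R_i$, and it misses $Q_i$ by construction.

Finally, for a batch formed at clock $\tau$, summing Lemma 8(1) over the levels gives
$$d_i(R_i)\le a_i(R_i)<4\tau,\qquad d_i(P_i)\le a_i(P_i)<6\tau. \tag{4}$$

### 4.3 Two types are easy

Fix the profile $\mathbf b$ according to which the machines answer, and let $U=\alpha\,\mathrm{OPT}(\mathbf b)$. Optimistic costs never exceed those of $\mathbf b$. So every schedule computed by $\mathcal A$ has optimistic makespan at most $U$.

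The central lemma says that a commitment made in one phase can be kept in all later phases.

**Lemma 10.** *Whenever the repair $Y$ of a schedule $X$ is computed at clock $\tau$, the following hold.*

1. *If $i$ is unasked, then $Y_i\subseteq X_i$ and $Y_i$ contains no claimed job.*
2. *If $i$ has been asked, then $b_i(Y_i)\le U+12\tau$.*
3. *If $i$ has been asked, then $\lambda_{b_i}(Y_i)\le\beta_i$.*

*Proof.* Write $Y_i=Z\cup W$, where $Z$ is the set of open jobs of $X_i$ that nobody claims, and $W$ consists of jobs claimed by $i$. Every member of a batch is asked before Step 5. So $W=\emptyset$ for an unasked machine, which proves (1).

Now let $i$ have been asked at clock $\tau_0\ge\tau$. Since the mechanism did not stop in Step 5,
$$\lambda_{b_i}(Z)\le b_i(Z)\le\min\{\tau,U\}.$$
If she was asked in Step 6, then $W=\emptyset$ and $\beta_i\ge\tau_0$, so (2) and (3) hold.

Otherwise she belongs to a batch. Let $\sigma\le\tau_0$ be its level from Definition 9. The set $W$ is covered by the sets $R_{i,s}$ with $s\le\sigma$ and at most one more pick of level at most $\sigma$. By Lemma 8(1) and inequality (3), $b_i(W)<4\sigma+2\sigma<12\tau$. This proves (2). For the last claim we distinguish three cases.

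*She answered $\bar a$.* All jobs of $W$ are cheap for $\bar a$, so $\lambda_{\bar a}(Y_i)\le\tau$. If she was asked in Step 2, then $\beta_i>11\tau_0-4\tau_0$. If she was asked in Step 3, she failed the test of Step 2, so $d_i(G_i^a)>7\tau_0$. Then (4) gives $\beta_i>\tau_0$.

*She answered $a$ in Step 2.* Then $W\subseteq\bigcup_{s<\sigma}R_{i,s}$, so
$$\lambda_a(Y_i)\le\tau+2\sigma\le3\tau_0\le\beta_i.$$

*She answered $a$ in Step 3.* The jobs of $Z$ are open now, so they were open when her batch's reservation was frozen. They are also unclaimed. Hence none of them has level below $\sigma$ in this batch, and those of level $\sigma$ lie in the padding of none of its holders. Split $Z$ into
$$Z_1=Z\cap\bigcup_{k<i}R_{k,\sigma}\qquad\text{and}\qquad Z_2=Z\setminus Z_1.$$
Then $Z_1\subseteq N_{i,\sigma}$, while $Z_2$ is contained in the set from which $R_{i,\sigma}$ was picked. Since $a(Z)\le\tau\le\sigma$, Lemma 8(2) gives
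$$\lambda_a(Z_1)\le d_i(\mathrm{Pick}_{i,\sigma}(N_{i,\sigma}))\le d_i(Q_i),\qquad\lambda_a(Z_2)\le d_i(R_{i,\sigma}).$$
Moreover $W\subseteq\bigcup_{s<\sigma}R_{i,s}$, and $Q_i$ is disjoint from $R_i$. Therefore
$$\lambda_a(Y_i)\le d_i(Q_i)+d_i(R_i)=d_i(P_i)\le\beta_i.\qquad∎$$

**Lemma 11.** *Every clinched set satisfies $b_i(K_i)\le U$. At the start of every phase, $b_i(F_i)\le U+13\tau$ for all machines, and $\lambda_{b_i}(F_i)\le\beta_i$ for all asked machines.*

*Proof.* Step 4 and repairs move jobs only to asked machines. So, while $i$ is unasked, each of $F_i$ and $Y_i$ is contained in a bundle that $\mathcal A$ gave her under the costs $\ell_i$. Thus $\ell_i(F_i)\le U$ and $\ell_i(Y_i)\le U$. The set $K_i$ is contained in one of these two sets and is cheap for $b_i$. Hence $b_i(K_i)=\ell_i(K_i)\le U$.

At the start of the first phase nobody has been asked, and $d_i(F_i)\le\tau$, so the claim follows from (2). At the start of a later phase, $F$ is a repair computed at clock $\tau'=\frac{13}{12}\tau$. For asked machines the claims are those of Lemma 10, because $12\tau'=13\tau$. An unasked machine failed the test of Step 6 for both types. So $\lambda_{b_i}(F_i)\le13\tau$, and (2) applies again. ∎

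Each return to Step 5 follows a query to a new machine, and Step 5 stops when $\tau<1$. The mechanism therefore terminates. In the next two proofs, $\tau$ and $\mathcal B$ belong to the last phase, $\hat F$ is the plan at its start, and $F$ is the final plan. Step 7 is not executed in this phase, so planned bundles gain jobs only in Step 4.

**Proposition 12.** *The final bundles honor all queries.*

*Proof.* We must show that $\mathrm{ex}_{b_i}(F_i)\le\beta_i$ for every asked machine $i$. In all cases but the last, we bound the loss and use (2).

*Asked before the last phase.* Then $F_i\subseteq\hat F_i$, and Lemma 11 applies. In the remaining cases, $i$ is asked in the last phase.

*Asked in Step 6.* Her planned bundle only shrinks during the phase. If she answered $a$, her final loss is thus at most the value of $d_i(F_i^{\bar a})$ when she was asked. If she answered $\bar a$, it is at most $d_i(\hat F_i^a)$, which is at most $11\tau$ because $i\notin\mathcal B$.

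*Asked in Step 2, with answer $a$.* Then $F_i\subseteq\hat F_i^{\bar a}\cup R_i$. By (4), her loss is at most $d_i(\hat F_i^{\bar a})+4\tau=\beta_i$.

*Asked in Step 2, with answer $\bar a$.* Let $J$ be the set $\hat F_i^a\cap R$ at the time of her query, so that $d_i(J)\ge4\tau$. By Lemma 8(3), every job of $J$ that is still open in Step 4 belongs to the frozen reservation. None of them is in $R_i$, since $R_i$ is cheap for $\bar a$. So Step 4 takes them away from her, and it gives her only jobs of $R_i$. Hence $F_i^a\subseteq\hat F_i^a\setminus J$, and her loss is at most $d_i(\hat F_i^a)-4\tau=\beta_i$.

*Asked in Step 3, with answer $a$.* Then $F_i\subseteq G_i^{\bar a}\cup R_i$, and her loss is at most $d_i(G_i^{\bar a})+d_i(P_i)=\beta_i$.

*Asked in Step 3, with answer $\bar a$.* She is a holder, and after Step 4 her planned bundle is $G_i^a\cup P_i$. We check that no job of $P_i$ is clinched afterwards. For the current batch we have $\sigma=\tau$, so she claims all of $P_i$ in every repair of this phase. The collateral of a machine $k$ asked in Step 6 is contained in $Y_k\cup F_k$. Here $Y_k$ misses $P_i$ by Lemma 10(1), and $F_k$ misses it because the plan is a partition. Thus $F_i=G'\cup P_i$ for some $G'\subseteq G_i^a$, and
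$$\mathrm{ex}_{\bar a}(F_i)=d_i(G')-d_i(P_i)\le\beta_i.\qquad∎$$

**Proposition 13.** *The final makespan is at most $20U$.*

*Proof.* The mechanism stopped because a schedule computed by $\mathcal A$ had optimistic makespan above $\tau$. So $\tau<U$.

If $i\notin\mathcal B$, her final bundle is contained in $\hat F_i\cup K_i$. By Lemma 11 it costs at most $2U+13\tau$.

If $i\in\mathcal B$, then $K_i\subseteq\hat F_i$. Her final bundle is contained in $\hat F_i\cup P_i$ if she is a holder, and in $\hat F_i\cup R_i$ otherwise. The added jobs cost no more under $\bar a_i$ than under $a_i$. By Lemma 11 and (4), her bundle costs at most $U+13\tau+6\tau\le20U$. ∎

*Proof of Theorem 5.* The clinched sets and the plan together partition the jobs, so the output is a schedule. Proposition 12 holds for every $\mathbf b$, so Lemma 2 provides the payments. Proposition 13 gives the ratio.

The number of phases, and the number of levels in each batch, are logarithmic in the initial clock value. They are therefore polynomial in the input length. A phase computes at most $n+1$ reservations and calls $\mathcal A$ at most $n+1$ times. ∎

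### 4.4 One extra type is too many

A variant of the two-machine argument of Ferraioli et al. (2018) shows that Theorem 5 needs its hypothesis for every machine.

**Proposition 14.** *For every $q>3$ there is a domain with three jobs and two machines, with $|D_1|=3$ and $|D_2|=2$, on which no OSP mechanism has ratio below $q/3$.*

*Proof.* Call the jobs $x,y,z$. Machine 1 has types
$$L=(1,1,q),\qquad M=(q^2,q^2,q^2),\qquad H=(q^3,q^4,q^4),$$
and machine 2 has types $L'=(q,q,1)$ and $H'=(q^4,q^3,q^3)$. For each profile below there is an $r$ such that every job costs at most $q^r$ on one machine and at least $q^{r+1}$ on the other. A ratio below $q/3$ thus forces these bundles.

| profile | $(L,L')$ | $(M,L')$ | $(M,H')$ | $(H,H')$ |
|---|---|---|---|---|
| machine 1 | $\{x,y\}$ | $\emptyset$ | $\{x,y,z\}$ | $\{x\}$ |
| machine 2 | $\{z\}$ | $\{x,y,z\}$ | $\emptyset$ | $\{y,z\}$ |

Suppose the root separates types $t,t'$ with $t<t'$ in every coordinate. By (1), no bundle received under $t$ is a proper subset of one received under $t'$. So the root cannot separate $L$ from $M$ (first and third profiles), $M$ from $H$ (second and fourth), or $L'$ from $H'$ (first and fourth). The root is therefore a leaf, which contradicts the table. ∎

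## 5 Set systems

Since costs are positive, only the inclusion-minimal members of $\mathcal F$ can be optimal. We call $\mathcal F$ *matroidal* if these members are the bases of a matroid.

### 5.1 Necessary condition

The first half of the next proof is the edge argument of Gelfand, Goresky, MacPherson and Serganova (1987), applied to an unbounded polyhedron.

**Lemma 15.** *If $\mathcal F$ is not matroidal, there is a two-type domain, with one element per agent, that has no optimal OSP mechanism.*

*Proof.* Let $\Pi=\mathrm{conv}\{\mathbf 1_P:P\in\mathcal F\}+\mathbb R^E_{\ge0}$. Its vertices are the indicator vectors of the minimal feasible sets, and its unbounded edges point in coordinate directions. We claim that some adjacent vertices $P,Q$ have $|P\triangle Q|\ge3$.

Suppose not. Distinct minimal sets are incomparable, so every bounded edge at a vertex $P$ has direction $\mathbf 1_g-\mathbf 1_e$ with $e\in P$ and $g\notin P$. Take minimal sets $P,Q$ and $e\in P\setminus Q$. The vector $\mathbf 1_Q-\mathbf 1_P$ is a non-negative combination of the edge directions at $P$. Its coordinate $e$ is negative, so some direction $\mathbf 1_g-\mathbf 1_e$ has a positive coefficient. No direction is negative in coordinate $g$, so $g\in Q\setminus P$. Also, $P-e+g$ is a vertex. This is the basis exchange axiom, a contradiction.

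Now take adjacent $P,Q$ with $|P\triangle Q|\ge3$, and a vector $c$ whose minimizers over $\Pi$ form exactly their edge. The edge is bounded, so $c$ is positive. Give three elements of $P\triangle Q$ the two costs $c(e)\pm\varepsilon$, and fix all other costs at $c$.

For small $\varepsilon$, the optimum is always $P$ or $Q$. Their costs differ by a sum of three terms $\pm\varepsilon$, so any two of the three agents can force either set to be the unique optimum. One of the three is asked at the root. There is a profile in which she has her low cost and is not selected, and another in which she has her high cost and is selected. This contradicts (1). ∎

### 5.2 The characterization (and the mechanism)

**Theorem 16.** *A set system has an optimal OSP mechanism for every partition of $E$ among agents and every two-type domain if and only if it is matroidal.*

*Proof.* Necessity is Lemma 15. For sufficiency, let $\mathrm{Gr}(c)$ be the greedy minimum-cost basis for costs $c$, with ties broken by index. An element belongs to it exactly when it is not spanned by the elements that precede it. Consequently,
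$$e\in\mathrm{Gr}(c),\quad c'\ge c,\quad c'(e)=c(e)\quad\Longrightarrow\quad e\in\mathrm{Gr}(c'). \tag{5}$$

The mechanism asks all agents and returns $\mathrm{Gr}(c)$ for the declared costs $c$. As in the two-speed mechanism of Ferraioli et al. (2018), it chooses the next agent by comparing two extreme instances.

Let $c^-$ and $c^+$ agree with the answers given so far. On the elements of unasked agents, let them take the smaller and the larger of the two possible costs, respectively. Put $A^\pm=\mathrm{Gr}(c^\pm)$. Adding $c^-(A^-)\le c^-(A^+)$ and $c^+(A^+)\le c^+(A^-)$ gives
$$\sum_{i\text{ unasked}}d_i(A^+\cap E_i)\le\sum_{i\text{ unasked}}d_i(A^-\cap E_i).$$
So some unasked agent $i$ has $d_i(A^+\cap E_i)\le d_i(A^-\cap E_i)$. Ask her with collateral $A^-\cap E_i$ and allowances $\beta^t=\lambda_t(A^+\cap E_i)$. The allowances sum to $d_i(A^+\cap E_i)$, so the query is secured.

Suppose she answers $t$. Whatever the later answers are, $c^-\le c\le c^+$. A clinched element $e$ lies in $A^-$ and has $c(e)=c^-(e)$, so it is selected by (5). A selected element $e\in E_i$ that is cheap for $\bar t$ has $c(e)=c^+(e)$, so it lies in $A^+$ by (5). Her loss is therefore at most $\beta^t$. The query is honored, and Lemma 2 applies. ∎

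In particular, on two-type domains there is an optimal OSP mechanism for minimum spanning trees in which an agent may own many edges. There is also one for the total processing time on unrelated machines, which corresponds to a partition matroid on machine–job pairs.

## 6 Conclusions

Two types per machine suffice for a constant-factor OSP approximation of the makespan, with no relation between the types or between the machines. Exact optimality does not extend to unrelated machines. For the total cost, it extends precisely to matroids.

We have not determined the best constant for unrelated machines, which lies between 2 and 20. For related machines with two speeds and arbitrary job sizes, we do not know how far the ratio of Proposition 3 can be lowered. It would also be interesting to know whether secured queries give constant ratios when the two types are not additive.
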